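# A Polylogarithmic Approximation for Node-Weighted Buy-at-Bulk with Capacitated Sources and No Prescribed Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study buy-at-bulk network design in undirected graphs when the input says neither who ships to whom nor how much each supplier produces. Every node and edge has its own monotone sub-additive cost function. Every terminal has integer lower and upper bounds on its net supply. Flows are integral, and transit is uncapacitated. For concave costs this is the undirected minimum concave-cost flow problem with bounded supplies. For $h$ terminals whose bounds have total magnitude $D$, we give deterministic polynomial-time algorithms with the following guarantees.

- An $O(\log^6 h\cdot\min(\log D,\log^2 h))$ approximation for one commodity.
- The same ratio in the presence of any number of further commodities whose supplies are prescribed exactly. If $q\ge1$ commodities have adjustable supplies, the ratio is multiplied by $q$.

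## 1 Introduction

Approximation algorithms for buy-at-bulk network design usually start from a list of source-sink pairs. This suits communication networks, where a message has an address. It does not suit networks that distribute water, fuel or goods. There a customer accepts delivery from any plant, each plant has a hard limit on its output, and the plants together can produce more than is needed. The designer chooses the suppliers, the assignment and the network at once. This is the classical concave-cost or fixed-charge flow problem of operations research [18, 7].

Chekuri, Hajiaghayi, Kortsarz and Salavatipour [5] showed that prescribed pairs admit a polylogarithmic approximation even when every node has its own cost function. We show that a polylogarithmic ratio remains possible when the pairs and the supplies must also be chosen.

**Node-weighted buy-at-bulk with supply bounds (NSB-BB):** The input is an undirected graph $G=(V,E)$ and a set of commodities. Each node $v$ has a monotone sub-additive function $f_v$ with $f_v(0)=0$, given by an oracle for its rational values. Edge costs are modelled by subdividing edges. For each commodity, each node has an interval $[a,b]$ with integer ends, written in binary.

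A solution is an integral flow for each commodity whose net outflow at each node lies in the interval. Its cost is $\sum_v f_v(x_v)$, where $x_v$ is the total flow that enters $v$ or originates there. We assume that a solution exists. For concave functions, some optimal flow is integral in any case.

A *terminal* is a node-commodity combination whose interval is not $[0,0]$. Let $h$ be the number of terminals and $D$ the sum of $\max(|a|,|b|)$ over them. A commodity is *fixed* if all its intervals are single points, and *flexible* otherwise.

**Results:**

- A deterministic $O((q+1)\log^6 h\cdot\min(\log D,\log^2 h))$ approximation for NSB-BB with $q$ flexible commodities and any number of fixed ones (Theorem 5.1). For constant $q$ this is $O(\log^8 h)$, whatever the magnitude of the supplies. No supply bound is violated.
- An algorithm that buys one network imitating every network of a given cost. It is given weighted points with distance scales, and it reproduces connections at those scales with polylogarithmic stretch, except at points of small total weight (Theorem 3.1).

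A prescribed pair is a fixed commodity, so NSB-BB contains the Steiner forest and buy-at-bulk problems of [5] with integer demands. One flexible commodity captures the node-weighted versions of quota Steiner tree, buy-at-bulk $k$-Steiner tree and generalized point-to-point connection. It also captures buy-at-bulk facility location with hard capacities, splittable demands and concave production costs: each facility is a pendant node.

**Remark:** A factor $\Omega(\log h)$ is unavoidable unless P = NP, already for node-weighted Steiner tree [11]. We do not close the gap to this bound. The factor $q+1$ is unlikely to be removable. Node-weighted group Steiner tree is the case in which each group is a commodity, with unit demand at the root and interval $[0,1]$ at its members. Under the Satisfiability Hypothesis, that problem has no deterministic polynomial-time polylogarithmic approximation [4, Theorem 1].

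**Related Work:** For one sink and prescribed supplies, an $O(\log h)$ ratio is due to Meyerson, Munagala and Plotkin [15] for edge costs and to [5] for node costs. For prescribed pairs, the bounds of [5] were followed by $O(\log^4h)$ [6], and by $O(\log^3 |V|)$ for polynomially bounded demands [13]. Gholami and Hajiaghayi [8] recently obtained the tight ratio $O(\log h)$. We use their rounding theorem and do not improve on it for pairs.

Optional supplies have mostly been studied with one sink, as in node-weighted quota Steiner tree [16, 12] and edge-weighted buy-at-bulk $k$-Steiner tree [10]. With many sinks, Hajiaghayi, Khandekar, Kortsarz and Nutov [9] gave a logarithmic approximation for generalized point-to-point connection, where edges have fixed charges and flow is free. Zhao and Xiao [19] gave a constant factor for capacitated-cable facility location with hard facility capacities. We know of no earlier polylogarithmic ratio for non-uniform costs with many sinks and surplus capacitated supply.

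**Techniques:** The greedy scheme of [5] serves some pairs and deletes them. Here this is unsafe, because serving one sink takes supply from another. Greedy matching loses a polynomial factor even without fixed costs [17].

We instead keep a complete shipping plan and repeatedly shorten it. Its difference from an optimal plan consists of alternating cycles and paths. Each terminal receives a budget proportional to the length of its current shipments. With these budgets we buy a network that imitates the unknown optimum. This lets us carry out most of the alternating exchanges without knowing them. It is an analogue, for distances and node costs, of the prize-collecting clustering of Bateni, Hajiaghayi and Marx [3].

An alternating path starts at spare supply, which has no budget. We therefore first compute a maximal assignment of spare supply to sinks. For most paths, either the first sinks receive substitute supply, or the first source is used by the assignment and earns a budget from it.

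**Organization:** Section 2 contains reductions and known tools. Section 3 constructs the imitating network, and Section 4 the assignment of spare supply. Section 5 proves the main theorem. Two proofs are deferred to Appendix A.

## 2 Preliminaries

We write $\log N$ for $\log_2\max(N,2)$. We first pass to two costs, as in [5]. Flows may be assumed acyclic, so loads are at most $D$. Replace each node $v$ by copies indexed by $\tau=1,2,4,\ldots\le D$, with copies of adjacent nodes adjacent. Copy $\tau$ has fixed cost $f_v(\tau)$ and length, or cost per unit of flow, $f_v(\tau)/\tau$.

We have $f_v(x)\le f_v(\tau)(1+x/\tau)$ for all $x$, and the right side is at most $3f_v(x)$ when $\tau\le x<2\tau$. So the optimum grows by a factor of at most 3. By sub-additivity, solutions can be mapped back without loss.

Replace each terminal by at most two new terminals of cost and length zero, adjacent to all copies of its node:

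- if $a\ge0$, a mandatory source of size $a$ and an optional source of size $b-a$;
- if $b\le0$, a mandatory sink of size $-b$ and an optional sink of size $b-a$;
- otherwise, an optional source of size $b$ and an optional sink of size $-a$.

Terminals of size zero are dropped. Give each edge the mean length of its ends and forget node lengths. This preserves the lengths of paths between terminals.

A *network* is a node set $H$ containing all nodes of cost zero. Its fixed cost is $c(H)$, and $d_H$ denotes distance in $G[H]$. A *plan* specifies amounts $\pi_{st}\ge0$ for source-sink pairs within each commodity. Each terminal handles at most its size, and each mandatory terminal handles exactly its size. Pairs with positive amounts are *entries*. Put
$$L(H)=\min_\pi\sum_{s,t}\pi_{st}\,d_H(s,t).$$
The objective is $c(H)+L(H)$. A minimum-cost flow computation finds an optimal plan that is integral and has at most as many entries as there are terminals.

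Call an instance *basic* if all its commodities are fixed, or if it has one commodity with mandatory sinks and optional sources.

**Lemma 2.1** *An $\alpha$-approximation for basic instances gives a $(2q+1)\alpha$-approximation for two-cost instances with $q$ flexible commodities.*

**Proof.** Solve the fixed commodities together. For each flexible commodity, solve two basic instances. The first serves its mandatory sinks, treating all sources as optional. The second does the same with sources and sinks exchanged. None of these instances has a larger optimum than the original. Take the union of the networks.

The two plans $\pi^1,\pi^2$ of a commodity are combined as in [14]. Decompose the flow $\pi^2-\pi^1$ into directed paths and cycles, and add to $\pi^1$ all paths that start at sources. Each source now handles at least its amount in $\pi^2$, and each sink at least its amount in $\pi^1$. No terminal or entry exceeds the larger of its two amounts. The result is feasible, and its length is at most the sum of the two lengths. ∎

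We use the following rounding theorem.

**Theorem 2.2** ([8, Theorem 1.2]) *Let $x\in[0,1]^V$ be rational. Suppose each of $N$ node pairs has a rational unit flow that puts load at most $x_v$ on each node $v$. Let $\lambda_i$ be the mean path length of the $i$-th flow. In deterministic polynomial time one can choose a simple path for each pair so that their union costs $O(\log N)\sum_v c_vx_v$ and the $i$-th path has length $O(\log N)\lambda_i$.*

The *$(\gamma,r)$-test* for two nodes computes a path between them minimizing $\text{cost}/\gamma+\text{length}/r$, and succeeds if the value is at most 2. It succeeds whenever some path has cost at most $\gamma$ and length at most $r$. On success, its path has cost at most $2\gamma$ and length at most $2r$.

A *point* $p$ is a node of cost zero together with a *scale* $r_p>0$ and a *weight* $w_p>0$. Several points may sit at one node. We write $\mathrm{Ball}_W(p,r)$ for the set of nodes within distance $r$ of $p$ in $W$. All our algorithms are deterministic.

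## 3 Imitating an Unknown Network

This section proves the following theorem. The network $F$ is chosen before $W$.

**Theorem 3.1** *Given a set $P$ of $n$ points, $C>0$ and $0<z\le w(P)$, one can find in polynomial time a network $F$ of cost $O(\log^3n)\,C\,w(P)/z$ with the following property. For every network $W$ with $c(W)\le C$ there is a set $Z\subseteq P$ with $w(Z)\le z$ such that, for all $p,p'\notin Z$ of a common scale $r$,*
$$d_W(p,p')\le2r\quad\Longrightarrow\quad d_F(p,p')=O(\log^2n)\,r.$$

We gather the points at hubs, once for each of several price levels, and buy a spanner on the hubs. Centers at geometrically spaced price levels also appear in [8].

**Lemma 3.2** *Given a set $P$ of $n$ points and $C,\gamma,z>0$, one can find in polynomial time a network $F$, a set of $k$ hubs in $F$, and a hub for some of the points, such that:*

1. *$c(F)+k\gamma=O(\log n)\,C\,w(P)/z$.*
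2. *Each point $p$ with a hub is within $O(\log n)r_p$ of it in $F$.*
3. *For every network $W$ with $c(W)\le C$, the points that have no hub and satisfy $c(\mathrm{Ball}_W(p,2r_p))>\gamma/2$ have total weight at most $z$.*

**Proof.** Add a root of cost zero. Join each node to it through a new *gate* node of cost $\gamma$, using edges of length zero. Let $\theta=6C/z$ and solve the linear program
$$\min\ \sum_v c_vx_v+\theta\sum_p w_p(1-y_p),\qquad 0\le x,y\le1.$$
The constraints require each $p$ to have a flow of value $y_p$ to the root, with node loads at most $x$ and total length at most $2r_py_p$. The optimum is at most $\theta w(P)$.

Apply Theorem 2.2 to the points with $y_p\ge1/2$, using capacities $\min(1,2x)$. Each resulting path uses one gate. The node before the gate is the hub, and $F$ consists of the original nodes on the paths. This gives properties 1 and 2.

Given $W$, set $x_v=1$ on $W$ and raise the gate variable of each $v\in W$ by $2c_v/\gamma$, capped at 1. This costs at most $3C$. If $\mathrm{Ball}_W(p,2r_p)$ costs more than $\gamma/2$, its gates now have total capacity at least 1, so $y_p$ can be raised to 1. By optimality, the points in property 3 have weight at most $3C/(\theta/2)=z$. ∎

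**Proof of Theorem 3.1.** Let $J=\lceil\log n\rceil$ and $\gamma_j=C/2^j$ for $0\le j\le J$. For each $j<J$, apply Lemma 3.2 with parameters $C,\gamma_j,z/J$ and buy its network. At level $J$, every point is its own hub.

At each level $j$ form an auxiliary graph on the hubs. Whenever two points of a common scale $r$ have hubs and pass the $(\gamma_j,2r)$-test, join their hubs by an edge of length $r$. If there are $k$ hubs, the greedy spanner [1] has $O(k)$ edges and stretch $O(\log n)$. Buy the test path of each spanner edge. An edge of length $r$ is then realized by a walk of length $O(\log n)r$.

Each level $j<J$ costs $O(\log n)\,CJ\,w(P)/z$, and level $J$ costs $O(n\gamma_J)=O(C)$. This proves the cost bound.

Let $Z$ be the union over $j<J$ of the sets in property 3. Suppose $p,p'\notin Z$ have scale $r$ and are joined in $W$ by a path of length at most $2r$. Choose the largest $j\le J$ for which this path costs at most $\gamma_j$. If $j<J$, the path costs more than $\gamma_j/2$, so both points have hubs at level $j$. They also do if $j=J$. The test succeeds, so their hubs coincide or are joined by an auxiliary edge of length $r$. Hence $d_F(p,p')=O(\log^2n)r$. ∎

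## 4 Assigning Spare Supply

In this section the scales of the points are powers of two, and there are also sources $s$ with supplies $\sigma_s>0$. Point $p$ *needs* the amount $m_p=w_p/r_p$. An *assignment* consists of amounts $y(s,p)\ge0$, and its *value* is $\sum r_p\,y(s,p)$.

Point $p$ is *served* by $y$ if it receives at least $m_p$. Source $s$ is *exhausted at scale $r$* if it gives at least $\sigma_s$ to points of scale at least $r$.

**Theorem 4.1** *Suppose there are $n$ points and sources in all, $C>0$ and $0<z\le w(P)$. In time polynomial in the input size and $w(P)/z$, one can find a network $F$ and an assignment $y$ such that:*

1. *$c(F)=O(\log^3n)\,C\,w(P)/z$, and $y(s,p)>0$ implies $d_F(s,p)=O(\log^2n)r_p$.*
2. *Each point receives at most $2m_p$. Each source gives at most $2\sigma_s$ to the points of any one scale.*
3. *Let $c(W)\le C$. Let $y'$ give at most $m_p$ to each point and take at most $\sigma_s$ in total from each source. Suppose $y'$ uses only pairs $(s,p)$ for which $d_W(s,p)\le2r_p$, $p$ is not served by $y$, and $s$ is not exhausted by $y$ at scale $r_p$. Then $y'$ has value less than $z$.*

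### 4.1 A Junction Lemma and a Shallow-Light Lemma

The first lemma is a weighted form of the junction tree lemmas of [5, 6]. We prove it using Bartal's ball carving [2].

**Lemma 4.2** *Let $N$ node pairs have positive values with sum $U$. Suppose pair $i$ is joined in $W$ by a path of length at most $2r_i$, where $r_i$ is a power of two. For some $\alpha=O(\log N)$ there are a network $X$, a node $v$, and a set $I$ of pairs of total value $U_I\ge U/(4N)$ such that $c(X)\le\alpha\,c(W)U_I/U$ and both ends of each $i\in I$ are within $\alpha r_i$ of $v$ in $X$.*

**Proof.** Process the scales that occur, in decreasing order. At scale $r$ work separately inside each ball of the previous scale, initially $W$, with its unbroken paths of scale at most $r$. While one of them has not been met at this scale, carve a ball around one of its ends in the uncarved part. The radius is exponential with mean $16r$. A path is *broken* if the first ball to meet it does not contain it.

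By memorylessness, path $i$ breaks at scale $r$ with probability at most $2r_i/(16r)$. Summed over $r\ge r_i$, this is at most $1/4$. There are at most $N^2$ balls. By Markov's inequality and a union bound, in some outcome the unbroken paths have value at least $U/2$ and every ball of scale $r$ has radius at most $16r\ln(4N^2)$.

Assign each unbroken path to its ball at its own scale. The balls form a forest under nesting. Split it into chains by heavy-path decomposition. For a chain, let $X$ be its top ball, $v$ the center of its bottom ball, and $I$ the pairs assigned to its balls. Every ball of the chain contains $v$, which gives the distance bound.

Each node lies in $O(\log N)$ top balls, so the sets $X$ cost $O(\log N)c(W)$ in total. Chains of value below $U/(4N)$ hold at most $U/4$ in total. Averaging over the other chains completes the proof. ∎

The second lemma is a shallow-light $k$-Steiner tree algorithm in the manner of [10, 5]. Its proof is in Appendix A.

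**Lemma 4.3** *Given $n$ points with arbitrary scales, a node $v$ and $\gamma>0$, let $\Lambda^*$ be the largest total weight of points $p$ that a network of cost at most $\gamma$ can bring within $r_p$ of $v$. In polynomial time one can find a network of cost $O(\log^2n)\gamma$ that brings points of total weight at least $\Lambda^*/4$ within $O(\log n)r_p$ of $v$.*

### 4.2 A Greedy Assignment

**Proof of Theorem 4.1.** Let $\alpha$ be the bound of Lemma 4.2 for $N=n^2$. Start with $y=0$. Consider all triples $(v,r,\Lambda)$, where $v$ is a node, $r$ is a scale that occurs, and $\Lambda$ is a power of two in $[z/(64n^2),w(P)]$. For a triple, apply Lemma 4.3 twice with root $v$ and budget $\gamma=16\alpha C\Lambda/z$:

- to the unserved points with $r_p\ge r$, using weights $w_p$ and scales $\alpha r_p$;
- to the sources not exhausted at scale $r$, using weights $r\sigma_s$ and scale $\alpha r$.

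The triple *succeeds* if both calls collect weight at least $\Lambda$. In that case buy both networks. Choose amounts of at most $m_p$ for the collected points, with total value exactly $\Lambda$. These amounts sum to at most $\Lambda/r$, so the collected sources can provide them, each giving at most $\sigma_s$. Add this assignment to $y$. Repeat until no triple succeeds.

Only unserved points receive supply, so each receives at most $2m_p$. Before a step, each source used has given less than $\sigma_s$ to all the scales that the step can affect. This proves property 2.

The final value is therefore at most $2w(P)$. A step adds value $\Lambda\ge z/(64n^2)$ and costs $O(\log^3n)C\Lambda/z$, which gives the time and cost bounds. Assigned pairs are joined through $v$ at distance $O(\log n)\,\alpha\,(r+r_p)=O(\log^2n)r_p$.

Suppose $y'$ violates property 3. Apply Lemma 4.2 to its pairs, with values $r_py'(s,p)$. We obtain $X,v,I$ with $U_I\ge z/(4n^2)$ and $c(X)\le\alpha CU_I/z$. Let $r$ be a median scale of $I$, weighted by value.

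The points of $I$ with scale at least $r$ have weight at least $U_I/2$. The pairs of $I$ with scale at most $r$ have total amount at least $U_I/(2r)$. Their sources thus have $\sum r\sigma_s\ge U_I/2$. These sources are within $\alpha r$ of $v$ in $X$, and none is exhausted at scale $r$.

Take the power of two $\Lambda\in(U_I/16,U_I/8]$. Then $c(X)\le\gamma$, so the triple $(v,r,\Lambda)$ succeeds. This contradicts termination. ∎

## 5 Node-Weighted Buy-at-Bulk with Supply Bounds

**Theorem 5.1** *NSB-BB with $q$ flexible commodities and any number of fixed commodities has a deterministic polynomial-time approximation algorithm with ratio $O((q+1)\log^6h\cdot\min(\log D,\log^2h))$.*

By Section 2 it suffices to treat a basic instance. From now on $h$ is its number of terminals, $H^*$ is an optimal network, and $M>0$ satisfies $M\ge c(H^*)+L(H^*)$. Let $\beta$ be a sufficiently large constant times $\log^2h$, and let $K=2(\beta+1)$.

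**Overview of the algorithm:** We start with a cheap network whose plan may be very long, and shorten the plan geometrically. The two lemmas below provide these steps. The second is needed only to remove the dependence on $D$, and is proved in Appendix A.

**Lemma 5.2** *Given $M$ and a network $H$ with $280KM\le L(H)<\infty$, one can find in polynomial time a network $H'\supseteq H$ with $c(H')\le c(H)+O(\log^6h)M$ and $L(H')\le\frac{55}{56}L(H)$.*

**Lemma 5.3** *Given $M$, one can find in polynomial time a network $H$ with $c(H)=O(\log^5h)M$ and $L(H)\le h^{O(\log h)}M$.*

### 5.1 Shortening the Plan

We prove Lemma 5.2 using the procedure in Figure 1. Put
$$B=L(H),\qquad z=\frac{B}{280K}\ge M,\qquad \rho=\frac{3h^2B}{z}=840Kh^2.$$

> **Procedure Improve**
>
> 1. Compute an optimal plan $\pi$ in $H$ with at most $h$ entries. For an entry $e=(s,t)$, let $d_e=d_H(s,t)$. Let $\sigma_s$ be the unused supply of source $s$. Treat the nodes of $H$ as having cost zero.
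> 2. For each entry $e$ with $d_e>0$ and each power of two $r\in[d_e/\rho,\rho d_e]$, create a point of scale $r$ and weight $\pi_ed_e$ at each end of $e$.
> 3. Apply Theorem 4.1, with $C=M$, to the points at sinks and the sources with $\sigma_s>0$. Let $y$ be the assignment.
> 4. For each such source $s$ and each scale $r$ from Step 2 at which $s$ is exhausted, create a point at $s$ of scale $r$ and weight $r\sigma_s$.
> 5. Apply Theorem 3.1, with $C=M$, to all points. Return the union $H'$ of $H$ and the two networks found.
>
> *Figure 1: One round of the algorithm.*

If all commodities are fixed, there is no unused supply and Steps 3 and 4 do nothing.

There are $O(h^2\log\rho)$ points. We can therefore choose the constant in $\beta$ so that both theorems give distance at most $\beta r$ at scale $r$.

Step 2 creates weight $O(\log h)B$. If $r_s$ is the largest scale at which $s$ is exhausted, Step 4 creates weight at most $2r_s\sigma_s$ at $s$. This is at most twice the value that $y$ takes from $s$. By property 2 of Theorem 4.1, the total weight remains $O(\log h)B$. Each new network thus costs
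$$O(\log^3h)\cdot M\cdot O(\log h)B/z=O(\log^6h)M.$$

It remains to exhibit a short plan in $H'$. Let $W=H\cup H^*$, which now costs at most $M$. Let $Z$ be the exceptional set that Theorem 3.1 gives for $W$.

Take an optimal plan $\pi^*$ in $H^*$ with at most $h$ entries. Form a directed multigraph on the terminals:

- an entry $(s,t)$ of $\pi^*$ gives an arc $s\to t$ with flow $\pi^*_{st}$ and length $d_{H^*}(s,t)$;
- an entry $e=(s,t)$ of $\pi$ gives an arc $t\to s$ with flow $\pi_e$ and length $d_e$.

Flow is conserved at every sink. Decompose it into at most $3h$ simple cycles and paths $\Gamma$, with amounts $\omega_\Gamma$. Each lies within one commodity. Paths start and end at sources, and those starting at $s$ have total amount at most $\sigma_s$.

An entry $e$ of $\pi$ on $\Gamma$ is *good on $\Gamma$* if none of its points is in $Z$ and $\omega_\Gamma d_e\ge z/(3h^2)$. Let $R_\Gamma$ be the total length of the good entries on $\Gamma$, and $\Delta_\Gamma$ the total length of its other arcs.

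Entries with a point in $Z$ contribute at most $z$ to $B$. There are at most $3h^2$ combinations $(\Gamma,e)$, so those failing the second condition contribute at most $z$ more. Since $L(H^*)\le M\le z$,
$$\sum_\Gamma\omega_\Gamma R_\Gamma\ge B-2z,\qquad\sum_\Gamma\omega_\Gamma\Delta_\Gamma\le3z.\tag{1}$$

A *gap* is the part of $\Gamma$ between two consecutive good entries, taken cyclically if $\Gamma$ is a cycle. It runs from the source of the first to the sink of the second.

**Claim 5.4** *Shipping $\omega_\Gamma$ between the ends of every gap of every $\Gamma$ takes total length at most $8\beta z$ in $H'$.*

**Proof.** Write $\omega=\omega_\Gamma$. A gap gives a walk in $W$ of some length $\lambda\le3z/\omega$. Let $r$ be the smallest power of two that is at least $\max(\lambda,z/(3h^2\omega))$.

Both $r$ and the lengths of the good entries on $\Gamma$ lie in $[z/(3h^2\omega),B/\omega]$, an interval of ratio $\rho$. So both ends of the gap carry points of scale $r$ outside $Z$. Their distance in $H'$ is at most
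$$\beta r\le2\beta\Big(\lambda+\frac{z}{3h^2\omega}\Big).$$
Multiply by $\omega$, sum over the at most $3h^2$ gaps, and use (1). ∎

Let $R_{\rm cyc}$ and $R_{\rm path}$ be the sums of $\omega_\Gamma R_\Gamma$ over cycles and over paths. On each cycle, decrease every good entry by $\omega_\Gamma$ and ship $\omega_\Gamma$ across every gap. All terminals keep their totals. Apart from the cost of the gaps, this saves $R_{\rm cyc}$.

For a path $\Gamma$ with $R_\Gamma>0$, let $r_\Gamma$ be the power of two in $(R_\Gamma/(2K),R_\Gamma/K]$. Every good entry $e$ on $\Gamma$ has points of this scale, because $d_e/(2K)\le r_\Gamma\le B/\omega_\Gamma\le\rho d_e$. Call the path *usable* if $\Delta_\Gamma\le r_\Gamma$. By (1), the other paths contribute at most $6Kz$ to $R_{\rm path}$.

On a usable path, take the first $r_\Gamma$ units of good length, and let $d'_e\le d_e$ be the part lying in entry $e$. If $d'_e>0$, create a *request* of amount $\omega_\Gamma d'_e/r_\Gamma$. It goes from the first source of $\Gamma$ to the sink point of $e$ at scale $r_\Gamma$.

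The requests form an assignment in the sense of Section 4, with the following properties.

- The requests of $\Gamma$ have total amount $\omega_\Gamma$. So those from source $s$ have total amount at most $\sigma_s$.
- A point of entry $e$ at scale $r$ receives at most $\pi_ed_e/r$, which is its need.
- The ends of a request are within $\Delta_\Gamma+r_\Gamma\le2r_\Gamma$ in $W$.
- The total value is $\sum_{\rm usable}\omega_\Gamma r_\Gamma\ge R_{\rm path}/(2K)-3z$.

**Claim 5.5** *Parts of the requests, of total value at least $\frac17\big(R_{\rm path}/(2K)-5z\big)$, can be filled so that each source $s$ gives at most $\sigma_s$ and each delivery at scale $r$ travels at most $\beta r$ in $H'$. A request need not be filled from its own source.*

**Proof.** If a point is served by $y$, fill its requests by scaling down the amounts that $y$ gives it.

Consider the other requests. Those whose source is not exhausted at their scale have value less than $z$, by property 3 of Theorem 4.1. Discard them. Each remaining request, from $s$ at scale $r$, has a point at $s$ from Step 4. The requests from $s$ at scale $r$ have value at most $r\sigma_s$, the weight of that point. Discarding those whose source point lies in $Z$ therefore loses at most $z$. Fill the rest from their own sources, which are within $\beta r$ by Theorem 3.1.Each source now gives at most $3\sigma_s$ at any one scale. Keep its deliveries in decreasing order of scale until their total is $\sigma_s$. Let $r$ be the largest scale at which anything is dropped. The value kept is at least $r\sigma_s$. The value dropped is at most $3\sigma_s(r+r/2+\cdots)=6r\sigma_s$. So at least a seventh of the value survives. ∎

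**Proof of Lemma 5.2.** Suppose an amount $a$ of the request at entry $e$ of $\Gamma$ is filled. Add these deliveries to the plan. Decrease $e$ and all later good entries of $\Gamma$ by $a$, and ship $a$ across all later gaps.

Every sink keeps its total. Sources ship more only through the deliveries, which fit in their unused supply. The amounts on $\Gamma$ sum to at most $\omega_\Gamma$, so no entry becomes negative and Claim 5.4 covers the gaps. Hence all these changes, together with those on the cycles, give a feasible plan.

Less than $r_\Gamma$ of the good length precedes $e$. Apart from gaps, the change therefore saves at least
$$a(R_\Gamma-r_\Gamma-\beta r_\Gamma)\ge a\,r_\Gamma K/2.$$
By Claim 5.5, the paths save at least $R_{\rm path}/28-5Kz/14$. Using (1) and $8\beta\le4K$,
$$L(H')\le B-\frac{B-2z}{28}+\frac{5Kz}{14}+8\beta z\le B-\frac B{28}+5Kz=\frac{55}{56}B.\qquad∎$$

### 5.2 The Approximation Algorithm

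**Proof of Theorem 5.1.** Scale costs and lengths to integers. Whether the optimum OPT is zero can be checked on the network of zero-cost nodes. Otherwise try all powers of two $M$ up to the cost of a trivial solution. Limit each run to the number of steps allowed for a valid $M$, and return the best feasible result. One guess satisfies $\mathrm{OPT}\le M\le2\,\mathrm{OPT}$.

Start with the network of Lemma 5.3 and apply Lemma 5.2 until $L(H)<280KM$. This takes $O(\log^2h)$ rounds, so $c(H)+L(H)=O(\log^8h)M$.

For the other bound, add a dummy node of cost zero, joined to every terminal by an edge of length $280KM$. The network of zero-cost nodes then has $L(H)\le560KMD$. After $O(\log D)$ rounds, $L(H)<280KM$. An integral optimal plan cannot then use the dummy node, so we delete it. The solution costs $O(\log^6h\log D)M$.

Take the better of the two solutions and apply Lemma 2.1. ∎

## A Omitted Proofs

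**Proof of Lemma 4.3.** Delete nodes of cost above $\gamma$, and points $p$ that fail the $(\gamma,r_p)$-test with $v$. This does not change $\Lambda^*$, which we may assume is positive. Try all powers of two $\Lambda$ in the relevant range and return the best result. We analyze $\Lambda\in(\Lambda^*/2,\Lambda^*]$. If a point has weight at least $\Lambda$, return its test path. Otherwise repeat the following until weight $\Lambda/2$ has been collected.

Find $x,y\in[0,1]$ with $\sum_u c_ux_u\le\gamma$ and $\sum_p w_py_p\ge\Lambda/2$, where $p$ ranges over the uncollected points. Require each $p$ to have a flow of value $y_p$ to $v$, with loads at most $x$ and total length at most $r_py_p$. The network defining $\Lambda^*$ shows that this linear program is feasible.

Points with $y_p<1/(4n)$ contribute at most $\Lambda/4$. Grouping the others by powers of two, as in [5], gives $\eta$ such that $A=\{p:y_p\ge\eta\}$ has $\eta\,w(A)=\Omega(\Lambda/\log n)$. Apply Theorem 2.2 to $A$ with capacities $\min(1,x/\eta)$, and take a shortest-path tree $T$ rooted at $v$ in the result. Each $p\in A$ has depth $O(\log n)r_p$, and
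$$c(T)/w(A)=O(\log^2n)\,\gamma/\Lambda.$$
If $w(A)\le3\Lambda$, buy $T$ and collect $A$. Such steps collect weight $O(\Lambda)$ in total, so they cost $O(\log^2n)\gamma$.

If $w(A)>3\Lambda$, attach each point of $A$ to $T$ as a separate leaf. Repeatedly take a lowest node $u$ whose remaining subtree has weight at least $\Lambda$. Detach child subtrees of total weight in $[\Lambda,2\Lambda)$. Together with $u$ they form a *piece*. This produces at least $w(A)/(3\Lambda)$ pieces, whose detached parts are disjoint. Since $c_u\le\gamma$, some piece costs $O(\log^2n)\gamma$.

Buy this piece and the test path of its point $p_0$ of smallest scale, and stop. Each point $p$ in the piece reaches $v$ through $u$ and $p_0$ at distance $O(\log n)r_p$. ∎

For Lemma 5.3 we must collect supply without losing any of it, but we can afford polynomial stretch.

**Claim A.1** *Let $t$ be a node of cost zero, let at most $h$ sources have integer supplies $\sigma_s$, and let $\gamma,\lambda>0$. Call integer amounts $b_s\in[0,\sigma_s]$ attainable if some network $X$ of cost at most $\gamma$ has $b_sd_X(s,t)\le\lambda$ whenever $b_s>0$. In polynomial time one can find a network $F$ of cost $O(\log^3h)\gamma$ and integers $a_s\in[0,\sigma_s]$ such that $a_sd_F(s,t)=O(h\log h)\lambda$ whenever $a_s>0$, and $\sum a_s\ge\sum b_s$ for all attainable $b$.*

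**Proof.** Among $\sigma_s$ and the integer powers of two below it, let $u_s$ be the largest positive number for which $s$ and $t$ pass the $(\gamma,2\lambda/u_s)$-test. Ignore sources with no such number. Fix an attainable $b$ of maximum sum, with network $X$. Rounding $b_s$ up to a candidate at most doubles it, so $u_s\ge b_s$, and ignored sources have $b_s=0$. Give $s$ the scale $r_s=4h\lambda/u_s$.

Let $s^*$ maximize $u_s-b_s$, and let $\tau$ be the maximum. Call a source $s\ne s^*$ *big* if $u_s\ge2\tau$, and *small* otherwise. There are $O(h^2)$ possibilities for $s^*$ and the set of big sources. Try them all and keep the largest total.

Buy the test path of $s^*$. Every big source has $b_s\ge u_s/2$, so $X$ brings it within $r_s$ of $t$. Hence $O(\log h)$ applications of Lemma 4.3, with unit weights, collect all big sources.

If there are small sources, then $\tau>0$. Those with $b_s<\tau/(2h)$ have total amount at most $\tau/2$. Each of the others is within $2h\lambda/\tau\le r_s$ of $t$ in $X$, and their total $U=\sum u_s$ is at most $2h\tau$. Apply Lemma 4.3 repeatedly to the uncollected small sources, with weights $u_s$. Each application reduces the shortfall from $U$ by at least a quarter. After $O(\log h)$ applications it is at most $\tau/2$.

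Put $a_s=u_s$ for $s^*$ and all collected sources, and $a_s=0$ otherwise. Compared with $b$, the small sources lose at most $\tau$ in total, the big sources lose nothing, and $s^*$ gains $\tau$. ∎

**Proof of Lemma 5.3.** We maintain a network $H$, whose nodes are treated as free, and an integral *committed* flow in it. Initially $H$ consists of the zero-cost nodes and the flow is zero. If all commodities are fixed, a node is *active* if it has a nonzero remaining imbalance in some commodity. In the one-commodity case, it is active if it has unmet demand. To *move* an active node to another node is to transfer its imbalance or unmet demand there, by committing flow along a shortest path in $H$.

Let $m\le h$ be the number of active nodes, and let $\lambda$ be $M$ plus the length of the committed flow. Subtract the committed flow from an optimal flow and decompose the difference into paths. This shows that the remaining instance has an integral plan of length at most $\lambda$ in $W=H\cup H^*$. In the one-commodity case we keep only the paths that end at unmet demand; they respect the remaining supplies.

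We describe a phase that costs $O(\log^4h)M$, multiplies $\lambda$ by $h^{O(1)}$, and leaves at most $5m/6$ active nodes. After $O(\log h)$ phases no node is active, which proves the lemma.

Set $\gamma=\kappa M\log h/m$ for a large constant $\kappa$. The first part of the phase puts each active node $t$ into one of three states.

- *Finished:* $t$ is no longer active.
- *Pointing:* $t$ designates another of the $m$ nodes, and moving it there takes length $h^{O(1)}\lambda$.
- *Heavy:* we know $r_t$ with $c(\mathrm{Ball}_W(t,r_t))>\gamma$, and moving $t$ a distance $O(\log h)r_t$ takes length $h^{O(1)}\lambda$.

*Fixed commodities.* Let $\varepsilon_t$ be the largest absolute imbalance at $t$, and put $r_t=h\lambda/\varepsilon_t$. The total imbalance at $t$ is at most $h\varepsilon_t$. In the remaining plan, $t$ exchanges at least $\varepsilon_t/h$ with another active node, which is therefore within $r_t$ in $W$. If the $(\gamma,r_t)$-test succeeds with some other active node, buy the path and point to that node. Otherwise $t$ is heavy.

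*One commodity.* Apply Claim A.1 separately to each active node $t$, using all remaining supplies each time, and buy the networks. Call the resulting amounts $a_{st}$. Reduce them if necessary so that they sum to at most the unmet demand $\delta_t$. Put $\varepsilon_t=\delta_t-\sum_sa_{st}$.

If $\varepsilon_t>0$, put $r_t=h\lambda/\varepsilon_t$. We claim that $c(\mathrm{Ball}_W(t,r_t))>\gamma$. In the remaining plan, the entries into $t$ of amount at least $\varepsilon_t/h$ have their sources in this ball. Their total exceeds $\delta_t-\varepsilon_t$. If the ball cost at most $\gamma$, these amounts would be attainable, contradicting Claim A.1.

The separate collections may overdraw sources. Discard the amounts that are zero or have $a_{st}<\varepsilon_t$, and process the others in decreasing order. Commit $a_{st}$ if $s$ still has enough supply. Otherwise declare $t$ *blocked* and skip its later amounts.

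An unblocked node is left with demand at most $h\varepsilon_t$, so it is finished or heavy. A node blocked at $a_{st}$ is left with demand $O(h)a_{st}$. Some other node $t'$ has already taken an amount $a_{st'}\ge a_{st}$ from $s$. Both $t$ and $t'$ are thus within $O(h\log h)\lambda/a_{st}$ of $s$, and we let $t$ point to $t'$.

*Completing the phase.* Suppose at least $m/2$ nodes are pointing. The pointer graph has out-degree at most one and no loops, so it is 3-colourable. Move the largest colour class of pointing nodes to their targets. At most $5m/6$ active nodes remain.

Otherwise apply Lemma 3.2 to the heavy nodes, with unit weights, scales $r_t$, hub price $\gamma$, $C=M$ and $z=m/8$. There are $O(\log h)M/\gamma\le m/8$ hubs if $\kappa$ is large enough, and at most $m/8$ heavy nodes have no hub. Buy the network and move the other heavy nodes to their hubs. At most $m/2+m/8+m/8$ active nodes remain.

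The phase costs $m\cdot O(\log^3h)\gamma+O(\log h)M=O(\log^4h)M$. It makes $O(h^2)$ shipments and moves, each of length $h^{O(1)}\lambda$, as required. ∎
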